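# Q-PRE: Which Sparse Linear Bandits Admit Exponential Quantum Speedups, via Projective Restricted Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $s$-sparse linear bandits in $\mathbb R^d$ with quantum reward oracles, where each of $Q$ queries is charged the gap of the queried action. Regret polynomial in $s$, $\log d$ and $\log Q$ has been proposed under a restricted eigenvalue (RE) condition, and has been proved for the hypercube.

We determine exactly which action sets admit such a bound. Divide every action by its gap plus a scale parameter. The bound holds if and only if all these *projective images* of the action set satisfy an RE condition. The resulting constant gives the minimax regret of every compact action set, up to a factor $\widetilde{\mathcal O}(s)$ and a tripling of the sparsity.

We also find the minimax regret under the ordinary Lasso condition. For action sets with compatibility constant $\kappa$, in the high-dimensional regime, it is

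$$\widetilde\Theta\left(\frac{s^{3/4}}{\kappa}\sqrt Q\right).$$

All lower bounds allow quantum memory across actions. As applications, the minimax regret on the hypercube is $\widetilde\Theta(s^{3/2})$, and one Gaussian perturbation of any finite action set restores the exponential speedup.

## 1 Introduction

In a sparse linear bandit, an action $x\in\mathcal A\subset\mathbb R^d$ has mean reward $x^\top\theta^\star$, where $\theta^\star$ has at most $s$ nonzero entries. Classically, regret $\widetilde{\mathcal O}(\sqrt{sdQ})$ is achievable over $Q$ rounds [Abbasi-Yadkori et al., 2012]. If $\mathcal A$ carries a well-conditioned exploration distribution, the polynomial dependence on $d$ can be removed, and the optimal dependence on the horizon becomes $Q^{2/3}$ [Hao et al., 2020].

Quantum reward oracles reduce the dependence on the horizon to a polylogarithm [Wan et al., 2023]. Without sparsity, the worst-case regret is then $\widetilde\Theta(d^{3/2})$ [Liu et al., 2026].

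Hu [2026] proposed to obtain both gains at once. His algorithm Q-SOFUL perturbs its actions, fits a weighted Lasso, and aims at regret polynomial in $s$, $\log d$ and $\log Q$. Following him, we call such a bound an *exponential speedup*. His theorem assumes an RE condition for the algorithm's own Gram matrix in every epoch. That matrix has rank at most $k$ after $k$ epochs, so the assumption fails while $k$ is below the support size. Hu et al. [2026a] later proved unconditional bounds for two action sets: $\widetilde{\mathcal O}(s^2)$ on the hypercube and $\widetilde{\mathcal O}(s\sqrt d)$ on the Euclidean ball. This leaves open which action sets allow the speedup, and what the Lasso condition guarantees by itself. We answer both questions.

- **A necessary and sufficient condition.** The speedup holds exactly when the gap-rescaled images of $\mathcal A$ satisfy an RE condition. One algorithm, Q-PRE, attains it whenever any algorithm does (Theorem 1 and Corollary 1).
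- **The minimax rate under the Lasso condition.** With compatibility constant $\kappa$ and coordinate second moments at most $\tau^2$, the rate is $\widetilde\Theta\big(\kappa^{-1}\sqrt{(s+\tau s^{3/2})Q}\big)$. It is sharp in all four parameters (Theorem 2).
- **Particular action sets.** We close the factor-$s$ gap of Hu et al. [2026a] on the hypercube. We also show that smoothing the learner's actions cannot guarantee the speedup, while smoothing the action set does (Section 5).

Several ingredients have precedents. Weighting a design by inverse gaps goes back to Abe and Long [1999] and Foster et al. [2021], whose decision-estimation coefficient is the closest classical relative of our constant. Random thresholds come from one-bit compressed sensing [Knudson et al., 2016]. Correcting a pilot estimate with a known covariance is the idea of PopArt [Jang et al., 2022]. Our hard instances use the costly informative actions of Hao et al. [2020]. Our information bound conditions on a noisy copy of the parameter, as the Fisher information argument of Liu et al. [2026] does.

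## 2 Preliminaries and problem setup

### 2.1 Query-budget sparse linear bandits

The action set $\mathcal A\subset\mathbb R^d$ is compact and known, and $d,Q\ge2$. The unknown parameter belongs to

$$\Theta_s:=\Big\{\theta:\ \|\theta\|_0\le s,\ \max_{x\in\mathcal A}|x^\top\theta|\le1\Big\}.$$

Rewards lie in $[-2,2]$. The gap of $x$ is $\Delta_\theta(x):=\max_{x'\in\mathcal A}(x'-x)^\top\theta\in[0,2]$. The letters $c,C$ denote universal constants, and tildes hide powers of $\log(dQ)$.

### 2.2 Quantum oracle model

We use the model of Wan et al. [2023], in the form given by Hu et al. [2026b]. A unitary $O_x$ prepares the reward distribution of $x$. At step $t$ the learner selects $x_t$ classically and applies $O_{x_t}$, its inverse, or a controlled version once. Between queries it may use private randomness, keep a finite-dimensional quantum memory, and apply any quantum operation with finitely many outcomes.

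Our algorithms need only the following primitive, which is available for bounded rewards [Montanaro, 2015].

**Assumption 1** (Mean estimation). *For $\varepsilon,\delta\in(0,1/2]$, the mean of any action can be estimated within $\varepsilon$, with probability at least $1-\delta$, from $C\varepsilon^{-1}\log(1/\delta)$ queries to that action.*

Our lower bounds use rewards $\pm2$. The oracle for mean $\mu$ rotates one qubit by the angle $\arcsin\sqrt{(2+\mu)/4}$. This angle has derivative less than $1/3$ on $[-1,1]$, so

$$\|O(\mu)-O(\mu')\|\le|\mu-\mu'|/3. \tag{1}$$

Let $\mathbb P_\theta$ be the law of the classical record of the first $n$ queries. Switch from $\theta$ to $\theta'$ after $t$ queries, and compare consecutive values of $t$. This hybrid argument [Bennett et al., 1997] gives

$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac13\,\mathbb E_\theta\sum_{t\le n}|x_t^\top(\theta-\theta')|. \tag{2}$$

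### 2.3 Query regret

The regret of a learner is $R(Q):=\mathbb E\sum_{t\le Q}\Delta_{\theta^\star}(x_t)$. The minimax regret $R_s^\star(\mathcal A,Q)$ is the infimum over learners of the supremum of $R(Q)$ over $\theta^\star\in\Theta_s$ and admissible oracles.

## 3 The Q-PRE algorithm

### 3.1 Threshold tests

Sparse regression needs many different actions, whereas mean estimation spends many queries on one action. We reconcile the two by asking for one bit at a time. A *threshold test* at $x$ draws $\xi$ uniformly from $[-1,1]$ after $x$ is chosen, and returns

$$\big(\xi,\ \mathbf 1\{\xi<x^\top\theta^\star\}\big).$$

Most thresholds are far from the mean, so a test is cheap on average.

**Lemma 1** (Cost of tests). *Any policy that makes $Q$ threshold tests can be converted into a quantum learner with $R(Q)\le C\log^2Q\,(R^{\rm test}+1)$ on every instance. Here $R^{\rm test}$ is the expected sum of the gaps of the tested actions.*

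The proof is in Appendix A. We describe all algorithms in terms of tests, and each stops when its budget is exhausted.

### 3.2 Projective restricted eigenvalues

For $\theta\in\Theta_s$ and $w\in(0,1]$, put

$$\rho_{\theta,w}(x):=\Delta_\theta(x)+w\in[w,3].$$

The map $x\mapsto x/\rho_{\theta,w}(x)$ is projective. It magnifies near-optimal actions, which can be tested many times at little cost.

**Definition 1.** *$G_s(\theta,w)$ is the least $G\ge1$ for which some probability distribution $\lambda$ on $\mathcal A$ satisfies*

$$\max_{x\in\mathcal A}\frac{|x^\top v|}{\rho_{\theta,w}(x)}\ \le\ G\ \mathbb E_{x\sim\lambda}\frac{|x^\top v|}{\rho_{\theta,w}(x)}\qquad\text{for all $s$-sparse }v. \tag{3}$$

The uniform distribution on a maximum-volume basis of the rescaled actions gives $G_s\le d$. The minimum is attained by weak compactness.

Condition (3) is an RE condition for the rescaled set. Indeed, let $G'$ be the constant obtained with a root mean square on the right. Since $\mathbb E Y^2\le\max|Y|\cdot\mathbb E|Y|$, we have $G'\le G_s\le G'^2$.

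### 3.3 Algorithm 1

**Algorithm 1** Q-PRE: Quantum exploration by Projective Restricted Eigenvalues

1. Set $\hat\theta\leftarrow0$ and $w\leftarrow1$.
2. While $G:=G_{2s}(\hat\theta,w)\le wQ$, run one epoch:
   - Let $\rho:=\rho_{\hat\theta,w}$, and let $\lambda$ attain $G$ in (3).
   - Set $\bar\rho:=1/\mathbb E_\lambda[1/\rho]$ and $\nu(dx):=\bar\rho\,\lambda(dx)/\rho(x)$.
   - Test $n:=\lceil16C_1s\log(dQ)\,G/\bar\rho\rceil$ independent draws from $\nu$, with $C_1$ from Lemma 2.
   - Replace $\hat\theta$ by any element of $\Theta_s$ consistent with these tests, and halve $w$.
3. Play a maximizer of $x^\top\hat\theta$ for the remaining budget.

Note that $\mathbb E_\nu\rho=\bar\rho$. The cost of a test is thus proportional to $\bar\rho$, while the number of tests is proportional to $1/\bar\rho$. This is the cancellation sought by Hu [2026]. We make no claim that Algorithm 1 is computationally efficient.

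## 4 Performance analysis

### 4.1 Assumptions

Theorem 1 needs no condition on $\mathcal A$. Theorem 2 concerns the standard condition behind $\ell_1$ error bounds for the Lasso [van de Geer and Bühlmann, 2009].

**Assumption 2** (Compatibility). *Let $0<\kappa\le\tau\le1$. The set $\mathcal A\subseteq[-1,1]^d$ carries a distribution $\nu$ whose matrix $\Sigma:=\mathbb E_\nu xx^\top$ has diagonal entries at most $\tau^2$ and satisfies*

$$\kappa\|v_S\|_1\le\sqrt s\,\|v\|_\Sigma\qquad\text{whenever }|S|\le s\text{ and }\|v_{S^c}\|_1\le3\|v_S\|_1. \tag{4}$$

*Here $\|v\|_\Sigma^2:=v^\top\Sigma v$.*

The value $\tau=1$ imposes no restriction on the diagonal. The cone RE inequality of Hu [2026], imposed on $\Sigma$ for all supports, implies (4).

### 4.2 Estimation from threshold tests

**Lemma 2** (Consistent parameters). *Let $1/(16Q)\le r\le1$. Test at least $C_1s\log(dQ)/r$ independent draws from any distribution $\nu$ on $\mathcal A$, where $C_1$ is a universal constant. With probability at least $1-Q^{-2}$, every $\theta\in\Theta_s$ consistent with the tests satisfies $\mathbb E_\nu|x^\top(\theta-\theta^\star)|\le r$.*

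**Lemma 3** (Score estimation). *Let $\nu$ be a distribution on $\mathcal A\subseteq[-1,1]^d$ with $\Sigma_{jj}\le\tau^2$ for all $j$, and let $0<\alpha\le1$. Suppose a known function $f:\mathcal A\to[-1,1]$ satisfies $\mathbb E_\nu|x^\top\theta^\star-f(x)|\le r$. Then*

$$C\log^2(dQ)\left(\frac1\alpha+\frac{\tau^2r}{\alpha^2}\right)$$

*tests on the support of $\nu$ produce $\hat g$ with $\|\hat g-\Sigma\theta^\star\|_\infty\le\alpha$, with probability at least $1-Q^{-2}$.*

Both proofs are in Appendix A.

### 4.3 Main regret bounds

Define

$$\Gamma_s(\theta,Q):=\sup_{0<w\le1}\min\{G_{2s}(\theta,w),\,wQ\},\qquad\Gamma_s(\mathcal A,Q):=\sup_{\theta\in\Theta_s}\Gamma_s(\theta,Q).$$

At each scale, the two terms are the price of learning and the price of giving up.

**Theorem 1** (Every action set). *Let $\mathcal A\subset\mathbb R^d$ be compact.*

*(a) For every $\theta^\star\in\Theta_s$, Q-PRE has $R(Q)\le Cs\log^4(dQ)\,\Gamma_s(\theta^\star,Q)$.*

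*(b) $R^\star_{3s}(\mathcal A,Q)\ge\Gamma_s(\mathcal A,Q)/20-1$.*

*Proof sketch.* The full proof is in Appendix B.

**Step 1 (Upper bound).** Each epoch estimates every mean to within a small fraction of its rescaling factor $\rho$. The estimated projective image therefore tracks the true one, and each epoch costs $\widetilde{\mathcal O}(sG)$.

**Step 2 (Lower bound).** If (3) fails, duality gives a random sparse perturbation that improves some action substantially. On average it moves each fixed action by only $\rho/G$, so detecting it costs regret of order $G$. □

**Corollary 1** (When the speedup exists). *For any family of compact action sets, the following are equivalent.*

1. *$R_s^\star(\mathcal A,Q)$ is bounded by one polynomial in $s$, $\log d$ and $\log Q$, for all members of the family and all $s,Q$.*
2. *$G_s(\theta,w)$ is bounded by one polynomial in $s$, $\log d$ and $\log(2/w)$, for all members of the family, all $s,w$, and all $\theta\in\Theta_s$.*

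**Theorem 2** (Minimax regret under compatibility). *Put*

$$H:=\frac{s+\tau s^{3/2}}{\kappa^2}.$$

*(a) Under Assumption 2, $R_s^\star(\mathcal A,Q)\le C\sqrt{HQ}\,\log^4(dQ)$. Given a finitely supported $\nu$ and a linear optimization oracle for $\mathcal A$, a polynomial-time algorithm attains this bound up to a factor $\tau/\kappa$.*

*(b) Let $s\ge2$, $\kappa\le1/2$, $Q\ge sH$ and $d\ge C\sqrt{HQ\log Q}$. Some convex set satisfying Assumption 2 has*

$$R_s^\star(\mathcal A,Q)\ge c\sqrt{HQ}\,/\log^2d.$$

*Proof sketch.* The full proof is in Appendix C.

**Step 1 (Upper bound).** Lemma 2 supplies a pilot estimate. Lemma 3 and an $\ell_1$ program correct it, and the learner then commits.

**Step 2 (Information per query).** We hide the parameter alongside an independent decoy. Up to a logarithm, a query reveals no more information than the expected absolute signal of the decoy at the queried action.

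**Step 3 (Hard designs).** Condition (4) controls the mean square of the signal. We construct designs in which this mean square comes from rare large values, so that the expected absolute signal is small. □

**Remark 1.** For $\tau=\kappa$ the hard design has $\Sigma=\kappa^2I$. The rate $\sqrt{(s/\kappa^2+s^{3/2}/\kappa)Q}$ is therefore sharp for well-conditioned designs under the RE and minimum-eigenvalue conditions as well, and it is attained in polynomial time. Under those stronger conditions with $\tau\gg\kappa$, our bounds differ by a factor $\widetilde{\mathcal O}(\min\{\sqrt{\tau/\kappa},s^{1/4}\})$.

## 5 Applications

The proofs for this section are in Appendix D.

### 5.1 The hypercube and nearby bodies

On the hypercube, Hu et al. [2026a] prove the upper bound $\widetilde{\mathcal O}(s^2)$. They prove the lower bound $\Omega(s)$ for learners that keep no quantum memory between stages. The true rate lies between the two.

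**Corollary 2.** *If $s\le d$ and $Q\ge s^{3/2}$, then*

$$c\,s^{3/2}/\log Q\ \le\ R_s^\star([-1,1]^d,Q)\ \le\ Cs^{3/2}\log^5(dQ).$$

**Corollary 3.** *If $d\ge Q\ge C$, there is a convex body with $[-\frac12,\frac12]^d\subseteq\mathcal A\subseteq[-1,1]^d$ and $R_2^\star(\mathcal A,Q)\ge c\sqrt{Q/\log Q}$.*

In this body, every point of $(1-\gamma)\mathcal A$ can be perturbed by any vector in $[-\gamma/2,\gamma/2]^d$. The smoothed exploration of Q-SOFUL is thus feasible, yet no algorithm obtains an exponential speedup.

### 5.2 Smoothed action sets

Smoothed analyses of contextual bandits, such as Liu et al. [2020], perturb the available actions afresh in every round. A single perturbation is enough for our criterion, even if $\theta^\star$ is chosen afterwards.

**Corollary 4.** *Fix any $\bar x_1,\dots,\bar x_K\in[-1,1]^d$, $s\le d$ and $\sigma,\delta\in(0,1)$. Let $\mathcal A=\{\bar x_a+\sigma g_a\}_{a\le K}$, with independent $g_a\sim\mathcal N(0,I_d)$. With probability at least $1-\delta$, for all $Q$ and all $\theta^\star\in\Theta_s$, Q-PRE has*

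$$R(Q)\le C\,\frac{s^3}{\sigma^2}\log\frac{2dK}\delta\,\log^5(dQ).$$

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. In *AISTATS*, 2012.

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26, 1997.

R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Allerton*, 2008.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

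E. Candès and T. Tao. The Dantzig selector. *The Annals of Statistics*, 35, 2007.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

B. Hao, T. Lattimore, and M. Wang. High-dimensional sparse linear bandits. In *NeurIPS*, 2020.

H. Hu. Q-SOFUL: Exponential quantum speedups for high-dimensional sparse linear bandits via $\ell_1$ confidence and smoothed exploration. Manuscript, January 2026.

J. Hu, W. Chen, and L. Chen. Sparse quantum linear bandits with polylogarithmic regret. arXiv:2612.37509, 2026a.

J. Hu, W. Chen, S. Chakraborty, and L. Chen. On regret bounds of quantum bandit algorithms. arXiv:2612.32696, 2026b.

K. Jang, C. Zhang, and K.-S. Jun. PopArt: Efficient sparse regression and experimental design for optimal sparse linear bandits. In *NeurIPS*, 2022.

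J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

K. Knudson, R. Saab, and R. Ward. One-bit compressive sensing with norm estimation. *IEEE Transactions on Information Theory*, 62, 2016.

T. Lattimore, K. Crammer, and C. Szepesvári. Linear multi-resource allocation with semi-bandit feedback. In *NeurIPS*, 2015.

M. Liu, Z. Li, and J. C. S. Lui. Regret bounds for quantum linear bandits. arXiv:2611.15237, 2026.

Z. Liu, H. Wang, B. Waggoner, Y. Liu, and L. Chen. A smoothed analysis of online Lasso for the sparse linear contextual bandit problem. arXiv:2007.08561, 2020.

A. Montanaro. Quantum speedup of Monte Carlo methods. *Proceedings of the Royal Society A*, 471, 2015.

S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3, 2009.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

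Z. Wan, Z. Zhang, T. Li, J. Zhang, and X. Sun. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. In *AAAI*, 2023.

A. Winter. Tight uniform continuity bounds for quantum entropies. *Communications in Mathematical Physics*, 347, 2016.

## A Estimation guarantees

**Proof of Lemma 1.** To implement a test at an action with mean $\mu$, draw $\xi$ and put $J=\lceil2\log_2Q\rceil$. For $j=1,\dots,J$, obtain an estimate $\hat y_j$ with accuracy $2^{-j}$ and failure probability $Q^{-2}/J$. Stop when $|\hat y_j-\xi|>2^{-j}$ or $j=J$, and return $\mathbf 1\{\xi<\hat y_j\}$.

For the analysis, generate all $J$ estimates independently of $\xi$. Level $j+1$ is then reached with probability at most $2^{-j}$, and it costs $C2^j\log Q$ queries. Given the past and the action, a test therefore uses at most $C\log^2Q$ queries in expectation.

If all estimates are accurate, an error requires $|\xi-\mu|\le2^{-J}$. Each test thus errs with probability at most $2Q^{-2}$. The implemented and exact runs of $Q$ tests can be coupled to agree with probability at least $1-2/Q$, so their expected gap sums differ by at most $4$. The policy may act arbitrarily on inconsistent answers.

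Every test uses at least one query, so $Q$ tests exhaust the budget. Truncating at $Q$ queries only lowers the regret. □

**Proof of Lemma 2.** Consider the classifiers $(x,\xi)\mapsto\mathbf 1\{\xi<x^\top\theta\}$. For $\theta\in\Theta_s$, the probability of disagreeing with $\theta^\star$ is exactly $\frac12\mathbb E_\nu|x^\top(\theta-\theta^\star)|$. For each fixed support, the class has VC dimension at most $s+1$.

For a class of VC dimension $V$, a sample of size $C\varepsilon^{-1}(V\log(2/\varepsilon)+\log(1/\delta))$ ensures, with probability $1-\delta$, that every consistent classifier has error at most $\varepsilon$ [Blumer et al., 1989]. Take $\varepsilon=r/2$ and $\delta=d^{-s}Q^{-2}$, and sum over supports. □

**Proof of Lemma 3.** Write $y(x)=x^\top\theta^\star-f(x)$. Since $\mathbb E_\nu[xf(x)]$ is known, it suffices to estimate $\mathbb E_\nu[x_jy(x)]$ for each $j$. We keep a set $J$ of unfinished coordinates, initially $[d]$, and put $L=C\log(dQ)$.

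*One round.* Define

$$\sigma_J^2(x)=\frac1{|J|}\sum_{j\in J}x_j^2,\qquad\omega(x)=L\left(\frac1\alpha+\frac{r\,\sigma_J^2(x)}{\alpha^2}\right),\qquad\bar\omega=\mathbb E_\nu\omega\le L\left(\frac1\alpha+\frac{\tau^2r}{\alpha^2}\right).$$

Test $n=\lceil\bar\omega\rceil$ independent draws $x_i$ from $\omega\nu/\bar\omega$. Set

$$Y_i=2\big(\mathbf 1\{\xi_i<x_i^\top\theta^\star\}-\mathbf 1\{\xi_i<f(x_i)\}\big),\qquad X_{ij}=\frac{\bar\omega}n\,\frac{Y_ix_{ij}}{\omega(x_i)}.$$

Finish coordinate $j$, with estimate $\sum_iX_{ij}$, if $\sum_iX_{ij}^2\le8\alpha^2/L$.

*Moments.* We have $\mathbb E[Y_i\mid x_i]=y(x_i)$ and $\mathbb E[Y_i^2\mid x_i]=2|y(x_i)|$. The estimate is therefore unbiased, and $|X_{ij}|\le2\alpha/L$. Moreover,

$$V_j:=\sum_i\mathbb EX_{ij}^2\le2\,\mathbb E_\nu\frac{|y|x_j^2}\omega,\qquad\frac1{|J|}\sum_{j\in J}V_j\le2\,\mathbb E_\nu\frac{|y|\sigma_J^2}\omega\le\frac{2\alpha^2}L.$$

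*Concentration.* Chernoff's bounds for $\sum_iX_{ij}^2$ and Bernstein's inequality for $\sum_iX_{ij}$ give the following.

- If $V_j\le4\alpha^2/L$, then $j$ finishes except with probability $e^{-L/3}$.
- If $V_j>16\alpha^2/L$, then $j$ finishes with probability at most $e^{-L/2}$.
- If $V_j\le16\alpha^2/L$, then its estimate is within $\alpha$ except with probability $2e^{-L/35}$.

Outside these exceptional events, every finished coordinate is accurate. By the bound on the average of $V_j$, fewer than half of the coordinates in $J$ remain. Thus $\lfloor\log_2d\rfloor+1$ rounds suffice, and a union bound completes the proof. □

## B Proof of the characterization

### B.1 Proof of Theorem 1(a)

Write $\rho_w^\star=\rho_{\theta^\star,w}$ and $\Gamma=\Gamma_s(\theta^\star,Q)\ge1$. Since $G\ge1$, there are at most $\log_2Q+1$ epochs.

**Step 1: The rescaling stays accurate.** We claim that, as long as the conclusion of Lemma 2 holds in each epoch,

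$$\tfrac13\rho_w^\star\le\rho_{\hat\theta,w}\le2\rho_w^\star\quad\text{on }\mathcal A. \tag{5}$$

Initially $\rho_{0,1}=1$ and $1\le\rho_1^\star\le3$, so (5) holds.

Suppose (5) holds at the start of an epoch. As $w\le\bar\rho\le3$ and $1\le G\le wQ$, Lemma 2 applies with $r=\bar\rho/(16G)$. Let $\hat\theta'$ be the new estimate, and put $v=\hat\theta'-\theta^\star$ and $w'=w/2$. Then

$$\mathbb E_\lambda\frac{|x^\top v|}{\rho(x)}=\frac{\mathbb E_\nu|x^\top v|}{\bar\rho}\le\frac1{16G}.$$

Since $v$ is $2s$-sparse, (3) and (5) give, for every action,

$$|x^\top v|\le\rho(x)/16\le\rho^\star_w(x)/8\le\rho^\star_{w'}(x)/4.$$

Let $h=\max_xx^\top\theta^\star$. Every action has $x^\top\hat\theta'\le h-\Delta_{\theta^\star}(x)+\rho^\star_{w'}(x)/4\le h+w'/4$. A truly optimal action has $x^\top\hat\theta'\ge h-w'/4$. Hence

$$|\rho_{\hat\theta',w'}(x)-\rho^\star_{w'}(x)|\le w'/4+|x^\top v|\le\rho^\star_{w'}(x)/2,$$

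which restores (5).

**Step 2: Cost of an epoch.** By (5), $G_{2s}(\hat\theta,w)\le6G_{2s}(\theta^\star,w)$. Therefore

$$\min\{G_{2s}(\hat\theta,w),\,wQ\}\le6\Gamma. \tag{6}$$

When an epoch is run, this minimum equals $G$. Also $\mathbb E_\nu\Delta_{\theta^\star}\le3\mathbb E_\nu\rho=3\bar\rho$. The expected gap sum of the epoch is thus at most $3n\bar\rho\le Cs\log(dQ)\Gamma$.

**Step 3: Commitment and summation.** When the loop ends, the minimum in (6) equals $wQ$. The committed action has $\rho_{\hat\theta,w}=w$, so its true gap is at most $3w$. It costs at most $18\Gamma$ in total.

Failures of Lemma 2 contribute at most $2Q(\log_2Q+1)Q^{-2}\le2$. Summing over epochs and applying Lemma 1 proves the claim. □

### B.2 Proof of Theorem 1(b)

Fix $\theta\in\Theta_s$, $w\in(0,1]$ and $G<G_{2s}(\theta,w)$, and write $\rho=\rho_{\theta,w}$. Suppose a learner has regret at most $R$ on $\Theta_{3s}$, where

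$$20(R+1)<\min\{G,wQ\}.$$

We derive a contradiction.

**Step 1: Duality.** Normalize $2s$-sparse vectors so that $\max_x|x^\top v|/\rho(x)=1$. For each $\lambda$, some such $v$ has $\mathbb E_\lambda|x^\top v|/\rho(x)<1/G$. By weak compactness, finitely many $v$ suffice for all $\lambda$. The minimax theorem then gives a distribution $\pi$ on these vectors with

$$\mathbb E_{v\sim\pi}|x^\top v|\le\rho(x)/G\qquad\text{for all }x\in\mathcal A.$$

Changing signs if needed, each $v$ has an action $x_v$ with $x_v^\top v=\rho(x_v)$.

**Step 2: Alternatives.** Put $\theta_0=\theta/4$ and $\theta_v=(\theta+v)/4$. Since $\rho\le3$, these lie in $\Theta_{3s}$. We have $x_v^\top(\theta+v)=\max_xx^\top\theta+w$, and so

$$\Delta_{\theta_v}(x)\ge(w-|x^\top v|)/4. \tag{7}$$

**Step 3: Indistinguishability.** Let $n=\lfloor16R/w\rfloor+1$. Then $n\le Q$ and $16R<nw\le16R+1<G$. Under $\theta_0$,

$$\mathbb E\sum_{t\le n}\rho(x_t)\le4R+nw\le\tfrac54nw.$$

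Hence for some $v$, the variable $Z=\sum_{t\le n}|x_t^\top v|$ satisfies $\mathbb E_{\theta_0}Z\le5nw/(4G)$.

Markov's inequality gives $\mathbb P_{\theta_0}(Z>nw/2)\le5/(2G)\le1/8$. By (2), the laws under $\theta_0$ and $\theta_v$ differ in total variation by at most $\mathbb E_{\theta_0}Z/12\le1/8$. Thus $Z\le nw/2$ with probability at least $3/4$ under $\theta_v$. By (7), the regret there is at least $3nw/32>R$, a contradiction. □

### B.3 Proof of Corollary 1

Scales $w<1/Q$ contribute at most $1$ to $\Gamma_s$. Hence statement 2 implies statement 1 by Theorem 1(a).

Conversely, assume statement 1 and fix $\theta,w$. Take $Q=\lceil(2s\log(2d)/w)^p\rceil$. For a sufficiently large $p$, depending only on the given polynomial, $wQ>20(R^\star_{3s}(\mathcal A,Q)+1)$. Theorem 1(b) then gives

$$G_s(\theta,w)\le G_{2s}(\theta,w)\le20\big(R^\star_{3s}(\mathcal A,Q)+1\big),$$

which has the required form. □

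## C Proof of the minimax rate

### C.1 Proof of Theorem 2(a)

We may assume $Q\ge H$, since the regret is always at most $2Q$.

**Step 1: From scores to parameters.** Given $\|\hat g-\Sigma\theta^\star\|_\infty\le\alpha$, compute the Dantzig selector [Candès and Tao, 2007]

$$\hat\theta\in\arg\min\{\|\theta\|_1:\ \|\Sigma\theta-\hat g\|_\infty\le\alpha\}.$$

Let $v=\hat\theta-\theta^\star$ and $S=\operatorname{supp}\theta^\star$. Since $\theta^\star$ is feasible, $\|v_{S^c}\|_1\le\|v_S\|_1$ and $\|\Sigma v\|_\infty\le2\alpha$. Thus $\|v\|_\Sigma^2\le4\alpha\|v_S\|_1$, and (4) yields

$$\|v\|_\Sigma\le4\alpha\sqrt s/\kappa,\qquad\|v\|_1\le8s\alpha/\kappa^2. \tag{8}$$

**Step 2: The algorithm.** Set

$$\alpha=\frac{\kappa^2}s\sqrt{\frac HQ}\in[1/Q,1],\qquad r=\frac{\alpha\sqrt s}\tau.$$

If $r\ge1$, take $f=0$. Otherwise, obtain a consistent parameter $\tilde\theta$ from Lemma 2 and take $f(x)=x^\top\tilde\theta$. Apply Lemma 3, compute $\hat\theta$, and commit to a maximizer of $x^\top\hat\theta$.

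The number of exploratory tests is at most

$$C\log^2(dQ)\left(\frac sr+\frac1\alpha+\frac{\tau^2r}{\alpha^2}\right)\le2C\log^2(dQ)\,\frac{1+\tau\sqrt s}\alpha=2C\log^2(dQ)\sqrt{HQ}.$$

By (8), commitment costs at most $2Q\|v\|_1\le16\sqrt{HQ}$. Failure events cost $\mathcal O(1)$, and Lemma 1 gives the bound.

**Step 3: Polynomial time.** Only the pilot requires a search over supports. To avoid it, apply Lemma 3 and Step 1 at accuracies $\alpha'$ that start in $(1/2,1]$ and halve down to $\alpha$. Begin with $f=0$ and $r=1$. Afterwards, let $f$ be the previous prediction $x^\top\hat\theta$, clipped to $[-1,1]$.

By (8), $r=8\alpha'\sqrt s/\kappa$ is valid. The total number of tests is at most $C\log^2(dQ)(1+\tau^2\sqrt s/\kappa)/\alpha$. This exceeds the count in Step 2 by a factor $\mathcal O(\tau/\kappa)$ at most. □

### C.2 An information bound with a decoy

Fix $k$ disjoint blocks of $m$ coordinates. Let $u=\sum_{i\le k}u_i$, where the $u_i$ are independent and $u_i$ is a uniformly random signed basis vector of block $i$. Put $\ell_Q:=22\ln(2700Q)$.

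**Lemma 4** (Decoy bound). *Let $\theta_u=\theta_0+\varepsilon Mu$, where $M$ is linear and all means lie in $[-1,1]$. Put $\psi(x):=\mathbb E_u|x^\top Mu|$. Suppose a learner facing the random instance $\theta_u$ satisfies*

$$\varepsilon\,\mathbb E\sum_{t\le Q}\psi(x_t)\le k/\ell_Q.$$

*Then every $\hat u\in[-1,1]^{km}$ computed from its record has $\mathbb E[\hat u^\top u]\le k/2$.*

*Proof.* **Step 1: The decoy.** In each block, draw independent copies $u_i^+,u_i^-$ and a uniform sign $\beta_i$. Set

$$u=\sum_iu_i^{\beta_i},\qquad\tilde u=\sum_iu_i^{-\beta_i}.$$

Then $\tilde u$ has the law of $u$, and it is independent of $u$ and the entire run. Let $W$ consist of all pairs $(u_i^+,u_i^-)$ and the learner's random seed. It is independent of $\beta$, and it determines $u+\tilde u$.

Let $\bar\mu(x)$ be $x^\top(\theta_0+\varepsilon M(u+\tilde u))$, clipped to $[-1,1]$. This reference mean depends only on $W$. By independence of $\tilde u$,

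$$\eta_t:=\tfrac13\,\mathbb E|x_t^\top\theta_u-\bar\mu(x_t)|\le\tfrac\varepsilon3\,\mathbb E\psi(x_t).$$

**Step 2: Information per query.** Let $\mathsf M$ be the learner's record together with its quantum memory. With $S$ denoting von Neumann entropy in nats, track

$$I:=I(\beta;\mathsf M\mid W)=S(\mathsf M\mid W)-S(\mathsf M\mid W,\beta).$$

Initially $I=0$, and operations between queries cannot increase it. For fixed $(W,\beta)$, a query is a unitary controlled by the record, so it preserves the second term. A query made with the reference mean would preserve the first term.

Compare the states of $W\mathsf M$ after the actual and reference versions of query $t$. By (1), their trace distance is at most $\eta_t$. They agree after the target and control qubits are traced out. The difference of their entropies is therefore a difference of conditional entropies of these two qubits.

For states at trace distance at most $\eta\le1$, the conditional entropies of a system of dimension $4$ differ by at most

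$$2\eta\ln4+(1+\eta)\,h\!\left(\frac\eta{1+\eta}\right)\le\eta\ln\frac{90}\eta,$$

where $h$ is binary entropy [Winter, 2016]. Use $\eta\ln(a/\eta)\le a/e$ with $a=1/(30Q)$, and sum over queries:

$$I\le\ln(2700Q)\sum_t\eta_t+\frac1{81}\le\frac k{66}+\frac1{81}\le\frac k{32}.$$

**Step 3: Correlation.** We have $\mathbb E[\hat u^\top\tilde u]=0$ and $\hat u^\top(u-\tilde u)=\sum_i\beta_ic_i$. Here $c_i=\hat u^\top(u_i^+-u_i^-)\in[-2,2]$ is determined by $W$ and the record. The Donsker–Varadhan inequality and Hoeffding's lemma give

$$z\,\mathbb E\sum_i\beta_ic_i\le I+2z^2k\qquad(z>0).$$

Taking $z=1/8$ proves the claim. □

The next lemma turns a weakly informative design into a hard bandit. Index coordinates by $0,\dots,d-1$, and place the blocks among coordinates $1,\dots,d-1$. Let $P\subset\mathbb R^{d-1}$ consist of the vectors supported on the blocks with $\ell_1$ norm at most $1$ in each block.

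**Lemma 5.** *Let $B\subseteq[-1,1]^{d-1}$ be convex and compact. Let $M$ be linear, and suppose that $Mu\in\mathbb R^{d-1}$ always agrees with $u$ on the blocks and is $(s-1)$-sparse. Suppose that, for all $y\in B$ and all $u$,*

$$|y^\top Mu|\le k\sqrt s,\qquad\mathbb E_u|y^\top Mu|\le b.$$

*Put $H_0=k^2/b$. If $Q\ge sH_0$ and $km\ge\sqrt{H_0Q\ell_Q}$, then*

$$\mathcal A=\operatorname{conv}\Big((\{1\}\times P)\cup([-\tfrac12,\tfrac12]\times B)\Big)$$

*satisfies $R_s^\star(\mathcal A,Q)\ge\sqrt{H_0Q/(32\ell_Q)}$.*

*Proof.* Let $\varepsilon=(8bQ\ell_Q)^{-1/2}$ and $\theta_u=(\frac12,\varepsilon Mu)$. The hypotheses give

$$\varepsilon k\sqrt s\le1/8,\qquad\varepsilon Q/m\le1/(2\ell_Q).$$

Thus $\theta_u\in\Theta_s$, and its optimal mean is $\frac12+\varepsilon k$.

For each action, fix a representation $x=(1-a)(1,p)+a(x_0,y)$, with $a\in[0,1]$, $p\in P$, $|x_0|\le\frac12$ and $y\in B$. The mean of $(x_0,y)$ is at most $3/8$. Consequently,

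$$\Delta_{\theta_u}(x)\ge\frac a8+\varepsilon\big(k-(1-a)p^\top u\big),\qquad\psi(x)\le\frac km+ab.$$

Both terms in the gap bound are nonnegative.

Let $R$ be the regret averaged over $u$, and let $\hat u$ be the average of $(1-a)p$ over the $Q$ queries. Then

$$\mathbb E\sum_t\psi(x_t)\le Qk/m+8bR,\qquad R\ge\varepsilon Q\big(k-\mathbb E[\hat u^\top u]\big).$$

If $R\le k/(16b\varepsilon\ell_Q)$, Lemma 4 applies and gives $R\ge\varepsilon Qk/2$. Both thresholds equal $\sqrt{H_0Q/(32\ell_Q)}$. □

### C.3 Proof of Theorem 2(b)

We apply Lemma 5 to two designs. In both, $H_0\le H$ and $km\ge d/4$, so its size conditions follow from those of the theorem. Those conditions also give $d\ge CH\ge Cs/\kappa^2$ and $Q\le d^2$.

**Step 1: An isotropic design.** Take $k=s-1$, $m=\lfloor(d-1)/k\rfloor$, $Mu=u$, and

$$B=\{y\in[-1,1]^{d-1}:\ \|y\|_1\le2\kappa^2(d-1)\}.$$

To draw from $\nu$, choose $N=\lceil\kappa^2(d-1)\rceil$ coordinates uniformly. Give them independent signs and magnitude $\kappa\sqrt{(d-1)/N}$, and take an independent $x_0=\pm\kappa$. Then $\Sigma=\kappa^2I$, so Assumption 2 holds.

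For $y\in B$, using $d-1\le2km$,

$$\mathbb E|y^\top u|\le\min\{\|y\|_1/m,\ \|y\|_2/\sqrt m\}\le\min\{4\kappa^2k,\ 2\kappa\sqrt k\}=:b.$$

This gives

$$H_0\ge c\big(s/\kappa^2+s^{3/2}/\kappa\big). \tag{9}$$

If $s=2$ or $\tau\le C\kappa\log^2d$, then $H_0\ge cH/\log^2d$ and we are done. Assume from now on that $s\ge3$ and $\tau\ge C\kappa\log^2d$, with $C$ sufficiently large.

**Step 2: Ingredients of the second design.** We want actions that read single entries of a sparse sketch $\Phi u$, amplified by a factor $a$. Such actions would leave the unit cube. We cancel their large coordinates with a low-rank approximation of the identity, of the kind discussed by Alon [2009]. Extra coordinates of the parameter then make this correction invisible.

Set $k=\lfloor(s-1)/2\rfloor$, $d_1=d-1-k$ and $m=\lfloor d_1/k\rfloor$. For a large constant $C_0$, put

$$q=\lceil C_0\log d\rceil,\quad\gamma=C_0\sqrt{\log d},\quad\Lambda=16q\gamma,\quad a=\frac{\tau\sqrt k}\Lambda,\quad D=\left\lfloor\frac{a^2}{1152\kappa^2}\right\rfloor.$$

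Our assumptions give $C_0qs\le D\le d_1$.

*The sketch.* There is $\Phi\in\{0,1\}^{D\times d_1}$ with $q$ ones per column such that:

- every $t\le2s$ columns meet at least $0.99qt$ rows;
- every row has at most $2qd_1/D$ ones.

To see this, choose the columns independently and uniformly. A given set of $t$ columns violates the first property with probability at most $2^{qt}(qt/(D-q))^{qt/100}\le2^{-qt}$. A given row violates the second with probability at most $e^{-q/3}$. A union bound applies.

For all $v'\in\mathbb R^{d_1}$ and $|S|\le s$, we have

$$\|v'_S\|_1\le\sqrt s\,\|\Phi v'\|_2+\tfrac1{16}\|v'\|_1. \tag{10}$$

The argument is that of Berinde et al. [2008]. Sort the coordinates by decreasing magnitude. It suffices to take $S$ to be the first $s$ coordinates. In each row meeting $S$, call every one after the first a *collision*.

By expansion, the first $t\le s$ columns contain at most $0.01qt$ collisions. Each later group of at most $s$ columns contains at most $0.02qs$. For every $t$, the first $t$ columns thus contain at most $0.03qt$ collisions. By summation by parts, the sum of $|v'_j|$ over collisions is at most $0.03q\|v'\|_1$. Summing over the at most $qs$ rows that meet $S$ gives

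$$\sqrt{qs}\,\|\Phi v'\|_2\ge q\|v'_S\|_1-0.06q\|v'\|_1,$$

which proves (10).

*The low-rank matrices.* There are $U,U'\in\{\pm k^{-1/2}\}^{k\times D}$ such that:

- (i) any two distinct columns among the $2D$ have inner product at most $\gamma/\sqrt k$ in absolute value;
- (ii) $\|U^\top z\|_2\le2\sqrt{D/k}\,\|z\|_2$ and $\|U'^\top z\|_2\ge\frac12\sqrt{D/k}\,\|z\|_2$ for all $z$;
- (iii) any $k$ columns of $U$ form a matrix of operator norm at most $\gamma$.

Independent random signs work. Property (i) follows from Hoeffding's inequality. For $N\ge k$, an $N\times k$ sign matrix has all singular values within $C(\sqrt k+t)$ of $\sqrt N$, with probability at least $1-2e^{-t^2}$ [Vershynin, 2018, Theorem 4.6.1]. This gives (ii), and gives (iii) by a union bound.

Sorting a vector $p\in\mathbb R^D$ by magnitude and splitting it into groups of $k$ entries, we obtain from (iii)

$$\|Up\|_2\le\gamma\big(\|p\|_2+\|p\|_1/\sqrt k\big). \tag{11}$$

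**Step 3: The actions.** For $v=(v',v'')\in\mathbb R^{d_1}\times\mathbb R^k$, let $z(v)=U\Phi v'-\Lambda v''$. For $i\le D$, define vectors $y_i,y_i'$ by

$$y_i^\top v=a\big((\Phi v')_i-U_i^\top z(v)\big),\qquad y_i'^\top v=a\,U_i'^\top z(v),$$

where $U_i,U_i'$ denote columns. Let $B$ be the convex hull of these $2D$ vectors.

Since $\|U_i\|_2=1$, the coefficient of $v'_j$ in $y_i$ equals

$$-a\sum_{i'\ne i}U_i^\top U_{i'}\Phi_{i'j}.$$

By (i), its magnitude is at most $aq\gamma/\sqrt k\le\tau$. The same bound holds for $y_i'$. The coefficients of $v''$ have magnitude $a\Lambda/\sqrt k=\tau$. Thus $B\subseteq[-\tau,\tau]^{d-1}$.

Let $\nu$ choose one of the $2D$ vectors uniformly, with an independent $x_0=\pm4\kappa$. As $4\kappa\le\min\{\tau,1/2\}$, this is a distribution on $\mathcal A$ with $\Sigma_{jj}\le\tau^2$.

**Step 4: Compatibility.** Take $v=(v_0,v',v'')$, and write $z=z(v',v'')$ and $N=\sqrt{2D}\,\|v\|_\Sigma/a$. The definition of $\nu$ gives

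$$|v_0|\le\frac{\|v\|_\Sigma}{4\kappa},\qquad\|\Phi v'-U^\top z\|_2\le N,\qquad\|U'^\top z\|_2\le N.$$

By (ii), $\|z\|_2\le2N$ and $\|U^\top z\|_2\le4N$, so $\|\Phi v'\|_2\le5N$. Using (11) and $\|\Phi v'\|_1\le q\|v'\|_1$,

$$\|v''\|_1\le\frac{\sqrt k}\Lambda\big(\|z\|_2+\|U\Phi v'\|_2\big)\le\sqrt s\,N+\tfrac1{16}\|v'\|_1.$$

Our choice of $D$ gives $6N\le\|v\|_\Sigma/(4\kappa)$. Together with (10), this shows that for $|S|\le s$,

$$\|v_S\|_1\le|v_0|+6\sqrt s\,N+\tfrac18\|v\|_1\le\frac{\sqrt s}{2\kappa}\|v\|_\Sigma+\tfrac18\|v\|_1.$$

On the cone in (4) we have $\|v\|_1\le4\|v_S\|_1$. Hence (4) holds.

**Step 5: The signal is rare.** Place the blocks among the first $d_1$ coordinates of $\mathbb R^{d-1}$, and set

$$Mu=(u,\ U\Phi u/\Lambda).$$

This vector has at most $2k\le s-1$ nonzero entries, and $z(Mu)=0$. Therefore $y_i'^\top Mu=0$ and $y_i^\top Mu=a(\Phi u)_i$. It follows that $|y_i^\top Mu|\le ak\le k\sqrt s$. By the bound on row weights,

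$$\mathbb E|y_i^\top Mu|\le\frac{2aqd_1}{Dm}\le\frac{4aqk}D=:b.$$

Both bounds extend to $B$ by convexity. Lemma 5 applies with

$$H_0=\frac{kD}{4aq}\ge\frac{c\,\tau s^{3/2}}{\kappa^2\log^{5/2}d}.$$

Together with (9), one of the two designs has $H_0\ge cH/\log^{5/2}d$. Since $\ell_Q\le C\log d$, Lemma 5 proves the theorem. □

## D Proofs of the applications

**Proof of Corollary 2.** *Lower bound.* Apply Lemma 4 with $k=s$, $m=1$ and $\theta_u=\varepsilon u$, where $\varepsilon=\sqrt s/(Q\ell_Q)$. Then $\|\theta_u\|_1\le1$ and $\psi\le\sqrt s$, so every learner satisfies the hypothesis. Let $\hat u$ be the average action on these $s$ coordinates. The average regret is

$$\varepsilon Q\big(s-\mathbb E[\hat u^\top u]\big)\ge s^{3/2}/(2\ell_Q).$$

*Upper bound.* We freeze coordinates once their signs are known, as in Lattimore et al. [2015] and Hu et al. [2026a]. In the phase with scale $\varepsilon\in\{1,\frac12,\frac14,\dots\}$, we maintain that frozen signs are correct and that all other coordinates have $|\theta_j^\star|\le\varepsilon$.

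Let $\bar x$ carry the frozen signs and be zero elsewhere. Make $\lceil C\log Q/\varepsilon\rceil$ tests at $\bar x$. Let $f$ be the largest threshold found to lie below the mean, or $-1$ if there is none. With probability at least $1-Q^{-2}$, this constant is within $\varepsilon$ of $\bar x^\top\theta^\star$.

Let $\nu$ keep the frozen signs and use independent uniform signs elsewhere. Then $\mathbb E_\nu|x^\top\theta^\star-f|\le2\sqrt s\,\varepsilon$, and $(\Sigma\theta^\star)_j=\theta_j^\star$ for unfrozen $j$. Apply Lemma 3 with $\alpha=\varepsilon/4$. Freeze each such $j$ with $|\hat g_j|>\varepsilon/4$ at the sign of $\hat g_j$. This restores the invariant at scale $\varepsilon/2$.

A phase uses at most $C\sqrt s\log^2(dQ)/\varepsilon$ tests, each with gap at most $2s\varepsilon$. There are $\mathcal O(\log Q)$ phases, and failures cost $\mathcal O(1)$. Lemma 1 finishes the proof. □

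**Proof of Corollary 3.** Take the design in Step 1 of Appendix C.3, with $s=2$ and $\kappa=\tau=1/2$. Then $B$ contains $[-\frac12,\frac12]^{d-1}$ and $H_0=1$. Apply Lemma 5. □

**Proof of Corollary 4.** Let $X$ and $\bar X$ have the perturbed and original actions as rows, and put $\ell=\log(2dK/\delta)$. With probability at least $1-\delta/2$, all entries of $X$ are at most $C\sqrt\ell$ in absolute value.

**Step 1: Slabs.** For $|S|=s$, call $B\subseteq[K]$ an *$S$-slab* if it has the form $\{a:t_1<x_a^\top\theta\le t_2\}$, with $\theta$ supported on $S$. These sets are determined by the columns in $S$. By Sauer's lemma, there are at most $(K+1)^{2s+2}$ of them.

Condition on those columns. Fix a slab of size $N\ge Cs\ell$ and a set $S'$ disjoint from $S$, with $|S'|\le2s$. Project $\mathbb R^B$ orthogonally away from the columns of $X_{B,S}$ and $\bar X_{B,S'}$. In an orthonormal basis of the range, $X_{B,S'}$ becomes $\sigma$ times a standard Gaussian matrix with at least $N-3s$ rows.

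The least singular value of that Gaussian matrix is at least $\sqrt{N-3s}-\sqrt{2s}-t$, except with probability $e^{-t^2/2}$ [Davidson and Szarek, 2001]. Take $t=\sqrt N/4$ and sum over $S$, $S'$ and $B$. With probability at least $1-\delta/2$, every such slab and every $2s$-sparse $v$ satisfy

$$\Big(\frac1N\sum_{a\in B}(x_a^\top v)^2\Big)^{1/2}\ge\frac\sigma2\|v_{S^c}\|_2. \tag{12}$$

**Step 2: A design for each slab.** Write $\|v\|_B=\max_{a\in B}|x_a^\top v|$ and $\|v\|_\lambda^2=\mathbb E_\lambda(x^\top v)^2$. By Kiefer and Wolfowitz [1960], some distribution $\lambda_0$ on $B$ satisfies $\|v_S\|_B\le\sqrt s\,\|v_S\|_{\lambda_0}$ for all $v$. Hence, for $2s$-sparse $v$,

$$\|v\|_B\le\sqrt s\,\|v\|_{\lambda_0}+(\sqrt s+1)\|v_{S^c}\|_B\le\sqrt s\,\|v\|_{\lambda_0}+Cs\sqrt\ell\,\|v_{S^c}\|_2.$$

Let $\lambda_B$ be the average of $\lambda_0$ and the uniform distribution on $B$. By (12), $\|v\|_B\le Cs\sqrt\ell\,\sigma^{-1}\|v\|_{\lambda_B}$. Since $\|v\|_{\lambda_B}^2\le\|v\|_B\,\mathbb E_{\lambda_B}|x^\top v|$, we obtain

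$$\|v\|_B\le Cs^2\ell\,\sigma^{-2}\,\mathbb E_{\lambda_B}|x^\top v|.$$

For slabs with fewer than $Cs\ell$ elements, the uniform distribution already satisfies this inequality.

**Step 3: Rescaling.** Fix $\theta\in\Theta_s$ and $w\in(0,1]$. The sets $\{a:2^iw\le\rho_{\theta,w}(x_a)<2^{i+1}w\}$ are slabs, and at most $\log_2(6/w)$ of them are nonempty. Averaging their designs gives

$$G_{2s}(\theta,w)\le Cs^2\ell\,\sigma^{-2}\log(6/w).$$

Thus $\Gamma_s(\theta,Q)\le Cs^2\ell\,\sigma^{-2}\log Q$, and Theorem 1(a) completes the proof. □
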